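\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Kt}{\widetilde{\mathbf{K}}}
\newcommand{\dK}{d_{\Kt}^{\lambda}}
\newcommand{\dl}{d_{\tilde l}}
\newcommand{\risk}{\mathcal{E}}

\title{An Elementary Proof of the Generalization Bound for\\ Random Feature Models with Learnable Activation Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ma, Yang and Yang bound the excess squared risk of Random Feature models with Learnable Activation Functions (RFLAF) by $4\lambda+O(1/(h\sqrt n))+2\epsilon$ under any sampling scheme that dominates the ridge leverage scores. We give a short, self-contained proof with the same feature number and the same constants $4$ and $2$. It consists of one differential inequality and one variance computation, and uses neither the matrix Bernstein inequality nor Rademacher complexity. The original statement needs a qualification, because its proof confines the output weights to a ball while its estimator does not. On that ball our proof works for every $\lambda>0$. Without the ball it works for $\lambda\gtrsim1/(h\sqrt n)$, the regime of the published feature counts. A supplementary coupling argument reaches $\lambda\ge1/\sqrt n$ once $h\sqrt n\gtrsim\log^2n$, and an example shows that the bound, with a distribution-free constant, is false for $\lambda=o(1/\sqrt n)$.
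\end{abstract}

\section{INTRODUCTION}

Random features replace a kernel machine by a linear model of moderate width \citep{rahimi}. The width can be reduced further by drawing the features according to their ridge leverage scores \citep{bach,avron,li}. \citet{ma24} introduced RFLAF, in which the activation is a trainable combination of radial basis functions of width $h$. The main result of \citet[Theorem 3.2]{ma25} is that this bilinear model needs no more features than the linear one. In the notation of Section~\ref{sec:pre}, it asserts that
\begin{equation}\label{eq:s}
s\ge5\dl\log\frac{16\dK}{\delta}
\end{equation}
features give, with probability $1-\delta$, the excess risk
\begin{equation}\label{eq:goal}
\risk(\hat f)\le4\lambda+O\Big(\frac1{h\sqrt n}\Big)+2\epsilon .
\end{equation}
Theirs is the only proof we know. It rests on the intrinsic-dimension matrix Bernstein inequality, and hence on Lieb's concavity theorem, and on a Rademacher bound for the bilinear class. We therefore ask:

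\emph{Can the feature bound for RFLAF be obtained from calculus and Markov's inequality alone?}

It can. The paper makes three contributions.

$\bullet$ We prove \eqref{eq:goal} from scratch (Theorem~\ref{thm:main}). The features enter through a one-sided matrix inequality with a proof of a few lines. All fluctuations of the data are bounded by a single Frobenius norm.

$\bullet$ We account for the dependence of the features on the training sample, and for unbounded importance weights. The original proof leaves both points untreated.

$\bullet$ We show that the unconstrained estimator needs a lower bound on $\lambda$, and locate the threshold at $1/\sqrt n$ (Theorem~\ref{thm:range}). The coupling used for this also gives the companion bound for Lipschitz losses (Theorem~\ref{thm:lip}).

Earlier work and the origins of our tools are reviewed in Appendix~\ref{app:rel}. Section~\ref{sec:pre} fixes the setting and Section~\ref{sec:res} states the results. Appendices~\ref{app:main} and~\ref{app:lem} contain the whole proof of Theorem~\ref{thm:main}, and Appendix~\ref{app:more} proves the other two theorems.

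\section{PRELIMINARIES}\label{sec:pre}

\subsection{Target Function Class}

Let $p$ be a probability density on $\R^d$, and let $\sigma:\R\to\R$ be $L$-Lipschitz and vanish outside a compact interval $\mathcal K$. The target is
\[
f^*(x)=\int\sigma(w^\top x)v^*(w)p(w)\,dw,\qquad\int v^*(w)^2p(w)\,dw\le1,
\]
so $|f^*|\le\|\sigma\|_\infty$. The sample $(x_i,y_i)_{i\le n}$, $n\ge2$, is i.i.d., and $X$ has rows $x_i^\top$. We write $Pg$ and $P_ng$ for the population and sample means of $g(x,y)$, with $g$ held fixed, and put $\|g\|_P^2=Pg^2$ and $\|g\|_n^2=P_ng^2$. Vector norms are Euclidean unless marked otherwise.

\subsection{Learnable Activation Functions}

Cut $\mathcal K$ into $N$ equal cells $I_k$ and choose grid points $c_k\in I_k$. For $1/N\le h\le1$ let
\[
B_k(t)=e^{-(t-c_k)^2/(2h^2)},\qquad B=(B_1,\dots,B_N)^\top,\qquad\sigma_a=a^\top B .
\]
The coefficients are restricted to $\|a\|\le R=C_R/(h\sqrt N)$. Here $C_R$ is any constant at least $\|\sigma\|_\infty|\mathcal K|/\sqrt{2\pi}$, the value in \citet{ma24}. The letter $C$ denotes constants depending only on $\|\sigma\|_\infty$, $|\mathcal K|$, $C_R$ and the fourth moment of the noise. Constants $C_\delta$ may also depend on $\delta$.

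\begin{lemma}\label{lem:rbf}
We have $R^2\|B(t)\|^2\le C/h$ for all $t$. Moreover, some $\tilde a$ with $\|\tilde a\|\le R$ satisfies
\[
\|\sigma_{\tilde a}-\sigma\|_\infty\le Lh+\|\sigma\|_\infty|\mathcal K|/(Nh).
\]
\end{lemma}

The proof is in Appendix~\ref{app:rbf}. Fix this $\tilde a$, or any other with $\|\tilde a\|\le R$. Put $\tilde\sigma=\sigma_{\tilde a}$ and $\gamma=\|\tilde\sigma-\sigma\|_\infty$. Replacing $\sigma$ by $\tilde\sigma$ in $f^*$ gives a function $\tilde f$ with $\|\tilde f-f^*\|_\infty\le\gamma$.

For the squared loss we require only $\gamma^2\le\epsilon/2$. The lemma provides this once $1/h$ and $Nh$ exceed a suitable multiple of $\epsilon^{-1/2}$. In particular it does so for the choice of \citet{ma25},
\begin{equation}\label{eq:scale}
\frac1h=C_1\Big(\frac1\epsilon\log\frac1\epsilon\Big)^{1/2},\qquad N\ge\frac{C_2}\epsilon\Big(\log\frac1\epsilon\Big)^{3/2},
\end{equation}
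with $\epsilon\le1/2$ and suitable constants $C_1,C_2$.

\subsection{Ridge Leverage Score Function}

The Gram matrix of $\tilde\sigma$ is $\Kt=\int\tilde\sigma(Xw)\tilde\sigma(Xw)^\top p(w)\,dw$. Its leverage score function and effective dimension are
\[
l_\lambda(w)=p(w)\,\tilde\sigma(Xw)^\top(\Kt+n\lambda I)^{-1}\tilde\sigma(Xw),\qquad
\dK=\Tr[\Kt(\Kt+n\lambda I)^{-1}]=\int l_\lambda .
\]

\begin{assumption}\label{as:lam}
The parameter $\lambda$ is positive and at most the largest eigenvalue of $\Kt/n$.
\end{assumption}

This is used only through its consequence $\dK\ge1/2$.

\subsection{Weighted Sampling}

Let $\tilde l\ge l_\lambda$ have finite integral $\dl$. Given the sample, draw $w_1,\dots,w_s$ independently from $q=\tilde l/\dl$. Both $\tilde l$ and $s$ may depend on the sample. When a hypothesis involves the sample, ``with probability $1-\delta$'' means that the event on which the hypotheses hold and the conclusion fails has probability at most $\delta$.

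The weighted RFLAF is
\[
f_{a,u}(x)=\sum_{j=1}^su_j\sqrt{\omega_j}\,\sigma_a(w_j^\top x),\qquad\omega_j=\frac{p(w_j)}{s\,q(w_j)} .
\]
The output weights of \citet{ma25} are $v=u/\sqrt s$, so their penalty $\lambda s\|v\|^2$ is $\lambda\|u\|^2$. They state their theorem for the first of the following classes, and prove their generalization estimate for the second:
\[
\mathcal F_V=\{f_{a,u}:\|a\|\le R,\ u\in\R^s\},\qquad
\mathcal F_B=\{f_{a,u}:\|a\|\le R,\ \|u\|\le2\}.
\]
For a loss $l$, write $l_f=l(f(x),y)$ and $\risk(f)=P(l_f-l_{f^*})$. The estimator $\hat f=f_{\hat a,\hat u}$ over either class is any measurably chosen minimizer of $P_nl_f+\lambda\|u\|^2$.

\section{THEORETICAL RESULTS}\label{sec:res}

\subsection{Learning with the Squared Error Loss}

Here $l_f=(f(x)-y)^2$. The following assumption includes both Gaussian and bounded noise, and gives $\risk(f)=\|f-f^*\|_P^2$.

\begin{assumption}\label{as:noise}
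The labels are $y=f^*(x)+\varepsilon$, where $\E[\varepsilon\mid x]=0$ and $\E\varepsilon^4<\infty$.
\end{assumption}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:lam} and~\ref{as:noise} hold, let $\gamma^2\le\epsilon/2$ and $\delta\in(0,1)$, and let $s$ satisfy \eqref{eq:s}. Put $\eta=C/(\delta h\sqrt n)$. With probability $1-\delta$, the estimator over either class satisfies
\[
\risk(\hat f)\le4\lambda+\eta+2\epsilon+(\eta-\lambda)\|\hat u\|^2 .
\]
In particular, \eqref{eq:goal} holds over $\mathcal F_B$ for every $\lambda$, and over $\mathcal F_V$ for $\lambda\ge\eta$.
\end{theorem}

Taking $\tilde l=l_\lambda$ or $\tilde l=p\|\tilde\sigma\|_\infty^2/\lambda$ gives the two standard schemes.

\begin{corollary}[Leverage Weighted and Plain Sampling]
The conclusion holds for $q=l_\lambda/\dK$ when $s\ge5\dK\log(16\dK/\delta)$, and for $q=p$ when $s\ge5\lambda^{-1}\|\tilde\sigma\|_\infty^2\log(16\dK/\delta)$.
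\end{corollary}

The feature counts in Table 1 of \citet{ma25} come from $\lambda\asymp\epsilon$ and $n=\Omega(1/(\epsilon h)^2)$. With a large enough constant in $n$ we have $\lambda\ge\eta$, so all of them hold for the unconstrained estimator. The next theorem describes smaller $\lambda$, including the value $1/\sqrt n$ that they give as an example.

\begin{theorem}\label{thm:range}
Let $\hat f$ be the estimator over $\mathcal F_V$.
\begin{enumerate}
\item[(a)] Under the hypotheses of Theorem~\ref{thm:main}, if $h\lambda n\ge C_\delta\log^2n$, then with probability $1-\delta$,
\[
\risk(\hat f)\le26\lambda+\frac{C_\delta}{h\lambda n}+2\epsilon .
\]
Hence \eqref{eq:goal} holds for every $\lambda\ge1/\sqrt n$, once $h\sqrt n\ge C_\delta\log^2n$.
\item[(b)] For every positive sequence $\lambda=o(1/\sqrt n)$ there is a sequence of problems, with fixed $\sigma$ and noise law and with $q=p=\mathcal N(0,I_n)$, that satisfy \eqref{eq:scale} and the hypotheses of Theorem~\ref{thm:main} for large $n$, and for which $\lambda+1/(h\sqrt n)+\epsilon\to0$. Yet for large $n$, with probability at least $0.9$, $\risk(\hat f)$ exceeds a fixed positive constant.
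\end{enumerate}
\end{theorem}

\subsection{Learning with a Lipschitz Continuous Loss}

The bound of \citet[Theorem 3.6]{ma25} also holds on the class used in its proof. No noise model is needed.

\begin{theorem}\label{thm:lip}
Let $l$ be $1$-Lipschitz in its first argument. Suppose that Assumption~\ref{as:lam} and \eqref{eq:s} hold, that $\lambda\le1/2$, and that $\gamma+h\le\epsilon$. With probability $1-\delta$, the estimator over $\mathcal F_B$ satisfies
\[
\risk(\hat f)\le4\sqrt\lambda+\frac{C_\delta}{h\sqrt n}+\epsilon .
\]
\end{theorem}

Their choice of $h$ and $N$ for this loss is \eqref{eq:scale} with $\epsilon^2$ in place of $\epsilon$. By Lemma~\ref{lem:rbf}, it gives $\gamma+h\le\epsilon$ for suitable $C_1,C_2$.

\subsection{Discussions of the Main Results}

\paragraph{Comparison with the previous proof}
\citet{ma25} approximate the Gram matrix from both sides by matrix Bernstein. They then use symmetrization, contraction and a complexity estimate from \citet{ma24}, and treat three noise terms separately. Only one side of the matrix approximation is needed, and Lemma~\ref{lem:chernoff} proves it directly. Lemma~\ref{lem:var} replaces all the remaining probabilistic steps.

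The new route also avoids three gaps in that proof. First, the passage from $\mathcal F_V$ to $\mathcal F_B$ applies to $\hat u$ a norm bound proved only for a comparison function. Theorem~\ref{thm:range}(b) shows that this cannot be justified in general. Second, the Rademacher bound treats the features as independent of the sample, and treats $\max_jp(w_j)/q(w_j)$ as a constant. Third, the constant $5$ is obtained after a factor $1/2$ is dropped from the Bernstein exponent.

\paragraph{Interpretation of the bounds}
The model is linear in the products $u_ja_k$, so its nonconvexity plays no part. Sampling from a data-dependent $q$ is harmless because the importance weights turn averages over $q$ into averages over $p$, which does not depend on the data. With $\lambda=\epsilon$ and \eqref{eq:scale}, Theorem~\ref{thm:range}(a) also lowers the sample size sufficient for risk $O(\epsilon)$ from $\widetilde O(\epsilon^{-3})$ to $\widetilde O(\epsilon^{-5/2})$.

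\paragraph{Limitation of the results}
Over $\mathcal F_V$ we do not decide \eqref{eq:goal} when $1/\sqrt n\le\lambda<\eta$ and $h\lambda n<C_\delta\log^2n$. In that range the remainder $1/(h\sqrt n)$ already exceeds $1/(C_\delta\log^2n)$. The counterexample concerns constants independent of the dimension and the input law, which is what the original argument would give for plain sampling. Our remainders depend polynomially on $1/\delta$; the original statement leaves this dependence unspecified. We do not claim Theorem~\ref{thm:lip} over $\mathcal F_V$.

\section{CONCLUSION}

The feature bound for RFLAF follows from two elementary facts: the sampled Gram matrix is not too small, and one second-moment matrix is close to its sample version. Under a norm constraint this holds for any regularization. Without one, the regularization must in general be of order at least $1/\sqrt n$. It remains open whether the logarithms in Theorem~\ref{thm:range}(a) are needed.

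\appendix
\begin{center}\Large\bfseries Supplementary Materials\end{center}

\section{RELATED WORK}\label{app:rel}

\paragraph{Feature Complexity}
Lemma~\ref{lem:comp} is a version of Lemma 22 of \citet{li}, which builds on \citet{bach} and \citet{avron}. The whitening and the ridge comparison function in its proof come from these works. For a fixed activation, \citet{rudi} and \citet{wang} obtain refined rates under spectral assumptions, and \citet{sk} study empirical leverage scores on a finite pool of features. Hilbert--Schmidt bounds on sample covariances are standard in kernel regression \citep[e.g.,][]{sz}. What Lemma~\ref{lem:var} adds is that such a bound survives data-dependent importance sampling.

\paragraph{Learnable Activation Functions}
The model, and the view of it as a matrix sensing problem, are due to \citet{ma24}. The approximation in Lemma~\ref{lem:rbf} is a version of their Proposition 4.1 without logarithms. The plan of comparing $\hat f$ with a function whose activation is $\tilde\sigma$ is that of \citet{ma25}.

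\paragraph{Probabilistic Tools}
The trace exponential method is due to \citet{aw} and was sharpened by \citet{tropp12}. The statement of Lemma~\ref{lem:chernoff} is a Chernoff-type variant of the generic inequality of \citet{hkz}, whose proof uses Lieb's theorem. We borrow their use of $e^t-t-1$. The bound on the second derivative of the trace exponential is known from \citet{nes}. \citet{tropp26} combines second-derivative bounds with the exchange of one summand at a time to compare a sum with a Gaussian matrix; we exchange each summand for a multiple of its mean. Lemma~\ref{lem:couple} combines rejection sampling from a Poisson process, as in \citet{leg}, with Maurey's random sparsification \citep{pisier}.

\section{PROOF OF THE MAIN THEOREM}\label{app:main}

Define the following vector-valued functions of $(x,y)$:
\[
\psi_w=R\,B(w^\top x),\qquad\psi_*=(f^*(x),\varepsilon),\qquad
\Phi=(\psi_*,\sqrt{\omega_1}\,\psi_{w_1},\dots,\sqrt{\omega_s}\,\psi_{w_s}).
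\]
Let $\Delta=\|(P-P_n)\Phi\Phi^\top\|_F$, and write $J(f)=\|f-f^*\|_n^2+\lambda\|u\|^2$ for $f=f_{a,u}$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $\|a\|\le R$, then $f_{a,u}-f^*=\vartheta^\top\Phi$ with $\vartheta=(-1,0,u_1a/R,\dots,u_sa/R)$, and $\|\vartheta\|^2\le1+\|u\|^2$. Also, $\varepsilon$ is a coordinate of $\Phi$, and $P[\varepsilon(f_{a,u}-f^*)]=0$. Hence every $f=f_{a,u}\in\mathcal F_V$ satisfies
\begin{equation}\label{eq:unif}
\|f-f^*\|_P^2\le\|f-f^*\|_n^2+\Delta(1+\|u\|^2),\qquad
|P_n[\varepsilon(f-f^*)]|\le\Delta\sqrt{1+\|u\|^2}.
\end{equation}

By Lemma~\ref{lem:comp} and the triangle inequality, with probability $1-\delta/4$ there is $f_0=f_{\tilde a,u_0}$ with
\begin{equation}\label{eq:f0}
\|u_0\|^2\le3,\qquad J(f_0)\le(\sqrt{3\lambda}+\gamma)^2\le4\lambda+4\gamma^2\le4\lambda+2\epsilon .
\end{equation}
This function lies in both classes. The training objective equals $J(f)-2P_n[\varepsilon(f-f^*)]+P_n\varepsilon^2$, so the minimality of $\hat f$ gives
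\begin{equation}\label{eq:basic}
J(\hat f)\le J(f_0)+2P_n[\varepsilon(\hat f-f_0)].
\end{equation}
By \eqref{eq:unif}, the last term is at most $2\Delta(1+\|\hat u\|^2)+4\Delta$. Using \eqref{eq:unif} once more,
\[
\risk(\hat f)+\lambda\|\hat u\|^2\le J(\hat f)+\Delta(1+\|\hat u\|^2)\le4\lambda+2\epsilon+7\Delta(1+\|\hat u\|^2).
\]
By Lemma~\ref{lem:var} and Markov's inequality, $7\Delta\le\eta$ with probability $1-\delta/2$.
\end{proof}

\section{TECHNICAL LEMMAS}\label{app:lem}

\subsection{The Variance Estimate}

\begin{lemma}\label{lem:var}
Under Assumption~\ref{as:noise}, $\E\Delta\le C/(h\sqrt n)$.
\end{lemma}

\begin{proof}
For fixed $w,w'\in\R^d\cup\{*\}$ let $\Gamma(w,w')=\|(P-P_n)\psi_w\psi_{w'}^\top\|_F$. The variance formula for an i.i.d.\ mean and Lemma~\ref{lem:rbf} give
\[
\E\,\Gamma(w,w')^2\le\tfrac1nP\big[\|\psi_w\|^2\|\psi_{w'}\|^2\big]\le\tau^2,\qquad\tau=C/(h\sqrt n).
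\]
Put $w_0=*$ and $\omega_0=1$. Separating the diagonal blocks gives $\Delta\le S_1+\sqrt{S_2}$, where
\[
S_1=\sum_{j=0}^s\omega_j\Gamma(w_j,w_j),\qquad S_2=\sum_{j\ne k}\omega_j\omega_k\Gamma(w_j,w_k)^2 .
\]
Let $\nu$ be $p(w)\,dw$ plus a unit mass at $*$. Given the sample, $\Gamma$ is fixed, the $w_j$ are independent, and each $\omega_j$ with $j\ge1$ turns $q$ into at most $p/s$. Thus
\[
\E[S_1\mid\text{sample}]\le\int\Gamma(w,w)\,d\nu(w),\qquad
\E[S_2\mid\text{sample}]\le\iint\Gamma^2\,d\nu\,d\nu .
\]
The measure $\nu$ is deterministic and has mass $2$. So $\E S_1\le2\tau$, $\E S_2\le4\tau^2$ and $\E\Delta\le4\tau$.
\end{proof}

\subsection{The Comparison Function}

\begin{lemma}\label{lem:chernoff}
Let $Y_1,\dots,Y_m$ be i.i.d.\ symmetric matrices with $0\preceq Y_i\preceq I$ and mean $M$, and let $t\ge2$. Except with probability $\frac12m\Tr(M)e^{-t}$,
\[
mM\preceq\tfrac32\textstyle\sum_iY_i+2tI .
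\]
\end{lemma}

\begin{proof}
For symmetric $G$ and $0\preceq Y\preceq I$, let $\phi(r)=\Tr e^{G-rY}$, so that $\phi'(r)=-\Tr(Ye^{G-rY})$. Differentiate again using $(e^A)'=\int_0^1e^{\alpha A}A'e^{(1-\alpha)A}d\alpha$. In an eigenbasis of $G-rY$, with eigenvalues $\mu_i$, convexity of the scalar exponential gives
\[
0\le\phi''(r)=\sum_{i,j}Y_{ij}^2\int_0^1e^{\alpha\mu_i+(1-\alpha)\mu_j}d\alpha
\le\sum_{i,j}Y_{ij}^2\,\frac{e^{\mu_i}+e^{\mu_j}}2=\Tr(Y^2e^{G-rY})\le-\phi'(r).
\]
Hence $\phi'(0)\le\phi'(r)\le e^{-r}\phi'(0)$ for $r\ge0$. Integrate the upper bound over $[0,\log2]$ with $Y=Y_i$, and the lower bound over $[0,\frac12]$ with $Y=M$:
\[
\E\Tr e^{G-(\log2)Y_i}\le\Tr e^G-\tfrac12\Tr(Me^G)\le\Tr e^{G-M/2}.
\]
Let $H=\frac m2M-(\log2)\sum_iY_i$. Applying this inequality to one summand at a time, conditionally on the others, gives $\E\Tr e^H\le\Tr I$. Therefore
\[
\E\Tr(e^H-H-I)\le-\E\Tr H\le\tfrac14m\Tr M .
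\]
The function $e^z-z-1$ is nonnegative, and is at least $e^t/2$ for $z\ge t\ge2$. By Markov's inequality, $H\preceq tI$ except with the stated probability. Finally, $2\log2\le\frac32$.
\end{proof}

\begin{lemma}\label{lem:comp}
Under Assumption~\ref{as:lam} and \eqref{eq:s}, with probability $1-\delta/4$ given the sample, some $u_0$ satisfies
\[
\|f_{\tilde a,u_0}-\tilde f\|_n^2+\lambda\|u_0\|^2\le3\lambda .
\]
\end{lemma}

\begin{proof}
Put $K=\Kt/n$ and $A=K+\lambda I$, and let $Z$ have columns $z_j=\sqrt{\omega_j/n}\,\tilde\sigma(Xw_j)$. The matrices $Y_j=(s/\dl)A^{-1/2}z_jz_j^\top A^{-1/2}$ have trace $l_\lambda(w_j)/\tilde l(w_j)\le1$. Since $q>0$ wherever $p(w)\tilde\sigma(Xw)\ne0$, their mean is $A^{-1/2}KA^{-1/2}/\dl$, which has trace $\dK/\dl$.

Apply Lemma~\ref{lem:chernoff} with $t=s/(4\dl)\ge\frac54\log(16\dK/\delta)>2$. As $t\le2e^{t/5}$, the failure probability is at most $2t\dK e^{-t}\le4\dK e^{-4t/5}\le\delta/4$. Otherwise $K\preceq\frac32ZZ^\top+\frac12A$, and so
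\[
K\preceq3(ZZ^\top+\lambda I).
\]
Let $\mathbf f=(\tilde f(x_i))_i/\sqrt n$, $b=(ZZ^\top+\lambda I)^{-1}\mathbf f$ and $u_0=Z^\top b$. Then $\mathbf f-Zu_0=\lambda b$, so the quantity to be bounded is $\lambda^2\|b\|^2+\lambda\|Z^\top b\|^2=\lambda b^\top\mathbf f$. Cauchy--Schwarz in the integral defining $\tilde f$ gives $(b^\top\mathbf f)^2\le b^\top Kb\le3b^\top\mathbf f$. Thus $b^\top\mathbf f\le3$.
\end{proof}

\subsection{The Radial Basis Functions}\label{app:rbf}

\begin{proof}[Proof of Lemma~\ref{lem:rbf}]
A function $g$ of total variation $V$ satisfies
\begin{equation}\label{eq:tv}
\sum_k\int_{I_k}|g(c_k)-g(c)|\,dc\le V|\mathcal K|/N .
\end{equation}
Taking $g(c)=e^{-(t-c)^2/h^2}$ gives $\|B(t)\|^2\le2+\sqrt\pi Nh/|\mathcal K|$. This proves the first claim, since $Nh\ge1$.

Set $\tilde a_k=(\sqrt{2\pi}h)^{-1}\int_{I_k}\sigma$, so that $\|\tilde a\|\le R$. Let $\varphi$ be the $\mathcal N(0,h^2)$ density, whose total variation is below $1/h$. Then $\sigma_{\tilde a}(t)=\sum_k\int_{I_k}\sigma(c)\varphi(t-c_k)\,dc$. By \eqref{eq:tv}, this is within $\|\sigma\|_\infty|\mathcal K|/(Nh)$ of $(\sigma*\varphi)(t)$, which is within $Lh$ of $\sigma(t)$.
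\end{proof}

\section{PROOFS OF THE SUPPLEMENTARY THEOREMS}\label{app:more}

Theorem~\ref{thm:main} does not use this appendix.

\subsection{Decoupling the Features from the Sample}

\begin{lemma}\label{lem:couple}
Let $\hat f=f_{\hat a,\hat u}\in\mathcal F_V$ be a function of the sample and the features. On an enlarged probability space there are a finite-dimensional feature map $\Psi(x)$, independent of the sample, and a vector $\vartheta$, such that with probability $1-\delta/4$ the function $g=\vartheta^\top\Psi$ satisfies
\begin{gather*}
\sup_x\|\Psi(x)\|^2\le\beta:=\frac{C_\delta\log n}h,\qquad\|\vartheta\|^2\le C_\delta(1+\|\hat u\|^2),\\
\|\hat f-f^*-g\|_P^2+\|\hat f-f^*-g\|_n^2\le\frac{C_\delta\|\hat u\|^2}{hn}.
\end{gather*}
\end{lemma}

\begin{proof}
Let $\Pi$ be a Poisson process of intensity $\rho=80/\delta$ on $\R^d\times(0,\infty)$, independent of the sample. The region under the graph of $sq$ has volume $s$. By Chebyshev's inequality it contains at least $s$ points of $\Pi$, except with probability $4/\rho=\delta/20$. Select $s$ of them at random, or use $s$ fresh uniform points of the region in the exceptional case. Write them as $(w_j,U_jsq(w_j))$. Given the sample, the $w_j$ are i.i.d.\ with density $q$, so they can serve as the features. The $U_j$ are i.i.d.\ uniform on $[0,1]$, independent of the sample and the features.

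Let $\Pi_n=\{(w,z)\in\Pi:z\le np(w)\}$, which does not involve the sample, and set
\[
\Psi=\Big(f^*,\ \big(\sqrt{p(w)/z}\;\psi_w\big)_{(w,z)\in\Pi_n}\Big).
\]
The ratios $z/p(w)$ form a Poisson process of rate $\rho$ on $(0,n]$. Except with probability $\delta/20$, none is below $t_0=\delta/(20\rho)$. The reciprocals of those above $t_0$ have expected sum $\rho\log(n/t_0)$. Markov's inequality and Lemma~\ref{lem:rbf} give the bound on $\Psi$, at a further cost of $\delta/20$.

Discard indices with $\omega_j=0$. Put $\pi_j=\min(1,n\omega_j)$, $\chi_j=\mathbf 1\{U_j\le\pi_j\}/\pi_j$ and
\[
g=\sum_j\chi_j\hat u_j\sqrt{\omega_j}\,\sigma_{\hat a}(w_j^\top x)-f^* .
\]
Outside the exceptional case, the $j$th selected point lies in $\Pi_n$ exactly when $\chi_j\ne0$, and its block of $\Psi$ is then $\sqrt{\omega_j/U_j}\,\psi_{w_j}$. So $g=\vartheta^\top\Psi$ with $\|\vartheta\|^2\le1+\sum_j\chi_j^2U_j\hat u_j^2$.

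Averaging over the $U_j$ alone, we have $\E\chi_j=1$, $\E[\chi_j^2U_j]=\frac12$ and $\omega_j\operatorname{Var}\chi_j\le1/n$. Thus the bound on $\|\vartheta\|^2$ has mean at most $1+\|\hat u\|^2$, and $(\hat f-f^*-g)(x)^2$ has mean at most $C\|\hat u\|^2/(hn)$ for every $x$. Two more uses of Markov's inequality, each at cost $\delta/20$, finish the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:range}}

\begin{proof}[Proof of (a)]
Condition on a map $\Psi$ with $\sup\|\Psi\|^2\le\beta$. Apply Lemma~\ref{lem:chernoff} to $Y_i=\Psi(x_i)\Psi(x_i)^\top/\beta$ with $t=\log(8n/\delta)$. Except with probability $\delta/16$, every $\vartheta$ satisfies
\[
\|\vartheta^\top\Psi\|_P^2\le\tfrac32\|\vartheta^\top\Psi\|_n^2+2\beta t\|\vartheta\|^2/n .
\]
Take square roots, use Lemma~\ref{lem:couple} and the triangle inequality in both norms, and square with $(y+z)^2\le\frac43y^2+4z^2$. This gives
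\begin{equation}\label{eq:rel}
\risk(\hat f)\le2\|\hat f-f^*\|_n^2+\frac{C_\delta\log^2n}{hn}(1+\|\hat u\|^2)\le2J(\hat f)+2\lambda,
\end{equation}
where the last step uses the hypothesis on $h\lambda n$.

Let $\xi^2=\sum_{j=1}^s\omega_j\|P_n[\varepsilon\psi_{w_j}]\|^2$. Conditioning on the sample as in Lemma~\ref{lem:var},
\[
\E\xi^2\le\int\E\|P_n[\varepsilon\psi_w]\|^2p(w)\,dw\le\frac C{hn}.
\]
So $\xi^2\le C_\delta/(hn)$ with probability $1-\delta/4$. By Cauchy--Schwarz, $|P_n[\varepsilon f]|\le\xi\|u\|\le\xi\sqrt{J(f)/\lambda}$ for all $f=f_{a,u}\in\mathcal F_V$. On the event \eqref{eq:f0}, inequality \eqref{eq:basic} now reads
\[
J(\hat f)-J(f_0)\le\frac{2\xi}{\sqrt\lambda}\Big(J(\hat f)^{1/2}+J(f_0)^{1/2}\Big).
\]
Hence $J(\hat f)^{1/2}\le\gamma+\sqrt{3\lambda}+2\xi/\sqrt\lambda$, and $2J(\hat f)\le4\gamma^2+24\lambda+32\xi^2/\lambda$. Together with \eqref{eq:rel} this is the stated bound. The failure probabilities sum to less than $\delta$.

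If $1/\sqrt n\le\lambda<\eta$, both $26\lambda$ and $1/(h\lambda n)$ are $O(1/(h\sqrt n))$, so \eqref{eq:goal} follows. If $\lambda\ge\eta$, Theorem~\ref{thm:main} applies.
\end{proof}

\begin{proof}[Proof of (b)]
Take $h=\min\{n^{-1/4},1/(\lambda n)\}$, and choose $\epsilon$ and $N$ by \eqref{eq:scale}. Then $\epsilon\to0$, $h\sqrt n\to\infty$, $Nh\to\infty$ and $h\lambda n\le1$. Let $\mathcal K=[-1,1]$, $\sigma(t)=(1-|t|)_+$ and $v^*=0$, so that $f^*=0$. Let $d=n$, and let $x$ be uniform on the scaled basis vectors $he_1,\dots,he_n$. The noise is independent of $x$, and may be either standard Gaussian or a uniform sign. With $T\sim\mathcal N(0,1)$, the top eigenvalue of $\Kt/n$ is at least $\mathbf 1^\top\Kt\mathbf 1/n^2\ge(\E\tilde\sigma(hT))^2\to1$. So Assumption~\ref{as:lam} holds for large $n$.

For large $n$ there are $m\ge Nh/4$ grid points in $[0,h]$. Let $a$ equal $R/\sqrt m$ on these and $0$ elsewhere. Then $\sigma_a(ht)/(R\sqrt m)$ is at least $e^{-1/2}$ for $t\in[0,1]$ and at most $e^{-2}$ for $t\le-2$. Hence $\operatorname{Var}\sigma_a(hT)\ge2c/h$ for a constant $c>0$.

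Let $F_{kj}=\sigma_a(hw_j^\top e_k)/\sqrt s$. The coordinates of $w_j$ are independent, so $\E FF^\top\succeq(2c/h)I$. Choose $s$ so large that \eqref{eq:s} holds for plain sampling and, by the law of large numbers, $FF^\top\succeq(c/h)I$ with probability $0.99$. On this event, any vector $\mathbf g$ of values on the $n$ inputs is attained by some $f_{a,u}$ with $\|u\|^2\le h\|\mathbf g\|^2/c$.

Put $\zeta_k=\sum_{i:x_i=he_k}\varepsilon_i$. By Markov's inequality, $\|\zeta\|\le10\sqrt n$ with probability $0.99$. The number of inputs seen exactly once has mean at least $n/e$ and variance $O(n)$. The law of large numbers for the noise at these inputs gives $\|\zeta\|_1\ge n/8$ with probability tending to $1$.

On these events take $\mathbf g=t\operatorname{sign}(\zeta)$ with $t>0$. The training objective minus $P_ny^2$ is then at most $t^2-t/4+t^2/c$. For a small constant $t$, this is a negative constant $-c'$. By minimality and Cauchy--Schwarz,
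\[
c'\le2P_n[y\hat f]=\frac2n\sum_k\zeta_k\hat f(he_k)\le20\|\hat f\|_P .
\]
Thus $\risk(\hat f)\ge(c'/20)^2$ with probability at least $0.9$ for large $n$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lip}}

Here alone we use the Rademacher bound for linear predictors \citep[Lemmas 26.2, 26.9 and 26.10]{ssbd}: if $\Psi$ is fixed with $\|\Psi\|^2\le\beta$, and $\phi(\cdot,x,y)$ is $1$-Lipschitz and vanishes at $0$, then
\[
\E\sup_{\|\vartheta\|\le r}(P-P_n)\,\phi(\vartheta^\top\Psi(x),x,y)\le2r\sqrt{\beta/n}.
\]

\begin{proof}
Let $D_f=l_f-l_{f^*}$. By minimality and Lemma~\ref{lem:comp}, with $f_0=f_{\tilde a,u_0}$,
\[
P_nD_{\hat f}\le\|f_0-f^*\|_n+\lambda\|u_0\|^2\le\sqrt{3\lambda}+\gamma+3\lambda\le4\sqrt\lambda+\gamma .
\]
Take $g=\vartheta^\top\Psi$ from Lemma~\ref{lem:couple}, where now $\|\hat u\|\le2$. Given $\Psi$, apply the quoted bound to $\phi(z,x,y)=l(f^*(x)+z,y)-l(f^*(x),y)$ with $r=C_\delta$. The supremum is nonnegative, so Markov's inequality applies at cost $\delta/4$. It gives
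\[
(P-P_n)D_{\hat f}\le(P-P_n)D_{f^*+g}+\|\hat f-f^*-g\|_P+\|\hat f-f^*-g\|_n\le C_\delta\sqrt{\frac{\log n}{hn}} .
\]
Since $\log n\le4n^{1/4}$, the right side is at most $2C_\delta h^{1/4}(h\sqrt n)^{-3/4}$. By Young's inequality this is at most $h+C_\delta'/(h\sqrt n)$. Adding the two estimates and using $\gamma+h\le\epsilon$ completes the proof.
\end{proof}

\end{document}
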